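# Choosing Only When to Match Costs a Cube Root in Online Bipartite Matching

Claude

*Autonomous unpublished manuscript*

***Abstract*—Batch algorithms, and the learned policies that tune them, make one kind of decision: when to compute a maximum-weight matching of all waiting vertices. We determine what this restriction costs when edge weights are i.i.d. and durations are unknown and at most $C$. For i.i.d. durations, the best competitive ratio of such a policy is $\Theta(C^{-1/3})$. It falls to $\Theta(C^{-1/2})$ if the policy does not look at the current weights before deciding. For arbitrary durations, the two ratios are $\Theta(C^{-1/2})$ and $\Theta(C^{-1})$. One random draw from $O(\log C)$ simple candidates attains the optimal order in both settings, without learning. A policy that may match single edges achieves $\Omega(1/\log C)$, so the polynomial loss comes from the action space.**

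***Index Terms*—Online bipartite matching, batching, algorithm selection, competitive ratio**

## I. Introduction

Car-hailing platforms often let passengers and drivers accumulate and then match all of them at once. Chen, Zheng and Yu [1] model this as *generalized online bipartite matching* (GOBM), with a known weight distribution and an unknown duration distribution. Their framework, Ostasos, selects among Batch algorithms and deep Q-networks (DQNs). Every candidate has the same two actions: wait, or match everyone who can be matched. We call such an algorithm a *timing policy*.

The guarantee in [1] is relative to the best candidate, whose ratio is bounded by an expression that is not evaluated in the worst case. Wang et al. [2] give a guarantee of order $1/C$ for adaptive batching, where $C$ bounds the durations, without assuming random weights. This leaves a basic question. *How good can a timing policy be for GOBM, with the best possible candidates, training and selector?*

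We answer it up to constant factors in Table I. A timing policy is *blind* if it decides without looking at the weights among the waiting vertices.

TABLE I. Best worst-case competitive ratios.

| Policies | I.i.d. durations | Arbitrary durations |
|---|---|---|
| Blind timing policies | $\Theta(C^{-1/2})$ | $\Theta(C^{-1})$ |
| All timing policies | $\Theta(C^{-1/3})$ | $\Theta(C^{-1/2})$ |
| All online policies | $\Omega(1/\log C)$ | $\Omega(1/\log C)$ |

The first contribution is a candidate set that achieves $\Omega(C^{-1/3})$ for every weight distribution and every duration distribution. We also show that the two batch sizes $1$ and $C$ achieve $\Omega(C^{-1/2})$, and that a suitable batch size is constant-competitive when durations have a bounded coefficient of variation.

The second contribution concerns changing distributions. The same candidates achieve $\Omega(C^{-1/2})$ for every sequence of durations, with no need to detect changes.

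The third contribution is a set of matching impossibility results. They hold even if the policy knows the distributions and unmatched vertices stay for later batches. They therefore cover every way of training or selecting the candidates of [1].

## II. A Motivating Example

The estimates in this section are informal. Section V proves the resulting bounds.

One passenger and one driver arrive at each step. A fraction $q$ of them are patient and stay for about $C$ steps, and the others stay for one step. An edge is worth $1$ with probability $1/C$ and almost nothing otherwise. A patient vertex meets a valuable partner with constant probability, so the offline optimum earns about $q$ per step.

A timing policy has two natural options. It can match every $C$ steps. It then collects mostly edges between two patient vertices and earns about $q^2$ per step.

It can instead match as soon as a valuable edge appears. After $s$ steps it has seen about $qs^2$ edges, so it matches every $\sqrt{C/q}$ steps and earns about $\sqrt{q/C}$ per step. Each success uses up the other patient vertices on worthless edges.

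For $q=C^{-1/3}$, both options earn a $C^{-1/3}$ fraction of the optimum. A blind policy cannot use the second option. Matching at every step earns it about $1/C$, which balances the first option at $q=C^{-1/2}$.

A policy could also try to build a stock of patient vertices on one side, since such a stock survives matching. Ruling this out is the main step in the impossibility proof.

## III. A Framework for Timing Policies

### A. Problem Statement and Preliminaries

**Definition 1** (GOBM [1]). At each step $t=1,\dots,T$ there are a left vertex $\ell_t$ and a right vertex $r_t$, with durations in $\{0,\dots,C\}$. A vertex with index $t$ and duration $d$ is *present* at steps $t,\dots,t+d-1$, so duration $0$ means no arrival. Opposite vertices form an edge if they are present at a common step. All left-right pairs have i.i.d. nonnegative weights, independent of the durations, from a distribution $\mathcal E$ with finite positive mean. $OPT$ is the maximum weight of a matching.

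In the *stationary* setting, durations are i.i.d. from a distribution $\mathcal D$. In the *arbitrary* setting, they form any fixed sequence. By conditioning, guarantees in the latter setting cover all time-varying distributions.

The *pool* $(L_t,R_t)$ consists of the present unmatched vertices just before the decision at step $t$. An online policy sees the past, the pool and its weights, but not the remaining durations. It may match edges of the pool irrevocably.

An edge of the pool is *new* at $t$ if it contains $\ell_t$ or $r_t$. Let $N_t\le 2C$ be the number of new edges. Given the past and the pool, their weights are i.i.d. from $\mathcal E$.

**Definition 2.** A *clearing* at step $t$ matches $j_t=\min\{|L_t|,|R_t|\}$ pairs of maximum total weight $M_t$, with ties broken by a fixed rule. Unmatched vertices remain. A *timing policy* is an online policy, possibly randomized, that either clears or waits at each step. It is *blind* if the only weights it uses to decide are those of pools it has already cleared.

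Batch$(b)$ clears at the multiples of $b$, and Greedy is Batch$(1)$. Both are blind, as is any rule based on pool sizes, waiting times and past rewards. The DQNs of [1] have $M_t$ in their state, so they need not be blind.

**Property 1.** *A clearing empties one side of the pool, so no edge belongs to a cleared pool and to a later pool. Hence, given the information of a blind policy, the weights in the current pool are i.i.d. from $\mathcal E$.*

Write $V(A)$ for the expected reward of policy $A$. Our guarantees bound $\liminf_{T\to\infty} V(A)/\mathbb E[OPT]$ from below, and our impossibility results bound the $\limsup$ from above. We assume that $C\ge 8$ is a power of two, which affects only constants.

Let $p=p(x)=\Pr(w>x)$ for $w\sim\mathcal E$. All integrals are over $\{x\ge0:p(x)>0\}$. The expected maximum of $k$ weights is

$$a_k=\int\big(1-(1-p)^k\big)\,dx\ \ge\ \frac12\int\min\{1,kp\}\,dx. \tag{1}$$

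Let $\mathcal S=\{1,2,4,\dots,C\}$. Let $X_n$ be the set of $x$ for which $n$ is the largest element of $\mathcal S$ with $np(x)\le1$, and put $W_n=\int_{X_n}p\,dx$. On $X_n$, either $n=C$ or $2np>1$. Therefore

$$\min\{1,2Cp\}\le 2np\ \text{ on }X_n,\qquad a_n\ge nW_n/2. \tag{2}$$

### B. Candidate Set Design

We add one family to the Batch algorithms. Trigger$(n)$ clears at step $t$ exactly when $M_t\ge a_n/2$. It is a threshold on a single feature of the DQN state in [1]. We abbreviate Batch$(n)$ and Trigger$(n)$ to $B_n$ and $T_n$.

> **Algorithm 1: Randomized Candidate Selection**
>
> **Input:** the duration bound $C$ and the weight distribution $\mathcal E$
>
> 1. Draw $n\in\mathcal S$ with probability proportional to $n^{1/3}$.
> 2. Choose $B_n$ or $T_n$ by a fair coin, and run it for the whole horizon.

Since $\sum_{n\in\mathcal S}n^{1/3}\le5C^{1/3}$,

$$V(\text{Algorithm 1})\ge\frac{1}{10C^{1/3}}\sum_{n\in\mathcal S}n^{1/3}\big(V(B_n)+V(T_n)\big). \tag{3}$$

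### C. Theoretical Analysis

The first lemma holds in both settings. It uses the threshold-plus-surplus argument from prophet inequalities [10], [11].

**Lemma 1.** *Let $c_t$ indicate that $T_n$ clears at step $t$, and let $U=\sum_t\big(c_t+\min\{1,N_t/n\}\big)$. Then $V(T_n)\ge nW_n\,\mathbb E[U]/4$.*

*Proof.* Put $\theta=a_n/2$. Let $Y_t$ be the largest new weight, or $0$ if there is none. If $Y_t>\theta$, the policy clears and earns at least $Y_t$. So the reward at step $t$ is always at least $\theta c_t+(Y_t-\theta)^+$.

The function $f(k)=\int_{x>\theta}(1-(1-p)^k)\,dx$ is nondecreasing and concave, with $f(0)=0$ and $f(n)\ge a_n-\theta=\theta$. Hence

$$\mathbb E(Y_t-\theta)^+=\mathbb E f(N_t)\ge\theta\,\mathbb E\min\{1,N_t/n\}.$$

Sum over $t$ and apply (2). □

For the rest of this section, durations are stationary. For $d\sim\mathcal D$, put $\lambda=\Pr(d\ge1)>0$ and $m(s)=\mathbb E\min\{d,s\}$. The function $m$ is nondecreasing and concave, satisfies $m(s)\le\lambda s$, and is constant for $s\ge C$. Write

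$$v(A)=\liminf_{T\to\infty} V(A)/T,\qquad opt=\limsup_{T\to\infty}\mathbb E[OPT]/T,\qquad m_n=m(n/\lambda)\le n.$$

The next two lemmas adapt the greedy bound and the per-vertex bound in the appendix of [1].

**Lemma 2.** *For every integer $b\ge1$,*

$$v(B_b)\ge\frac1{400\,b}\int\min\{m(b),m(b)^2p\}\,dx.$$

*Proof.* At a clearing, count the present vertices that arrived in the last $b$ steps. The counts on the two sides are independent. Each is a sum of independent indicators with total mean $\mu=m(b)$.

Let $k$ be the smaller count, and take $k$ of these vertices on each side. Give each left vertex in turn its best remaining partner. By (1), this has conditional expected weight

$$\sum_{i=1}^k a_i\ge\frac12\int\sum_{i=1}^k\frac ik\min\{1,kp\}\,dx\ge\frac14\int\min\{k,k^2p\}\,dx.$$

If $\mu\ge1$, Cantelli's inequality shows that each count is at least $\mu/2$ with probability at least $1/5$. Thus $\Pr(k\ge\mu/2)\ge1/25$. If $\mu<1$, then $\Pr(k\ge1)\ge(1-e^{-\mu})^2\ge\mu^2/4$. Both cases give the claim. □

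**Lemma 3.** *The offline optimum satisfies*

$$opt\le2\int\mathbb E\min\{1,\lambda pd\}\,dx=2\int\lambda p\,m\Big(\frac1{\lambda p}\Big)dx\le4\lambda\sum_{n\in\mathcal S}m_nW_n.$$

*Proof.* Assign each edge to its earlier endpoint, using the left one in a tie. $OPT$ is at most the sum, over all vertices, of the largest assigned weight. A vertex of duration $d$ is assigned a weight above $x$ with probability at most $\min\{1,\lambda pd\}$. This gives the first inequality.

On $X_n$, either $n=C$ or $1/p<2n$. In both cases $m(1/(\lambda p))\le2m_n$. □

The quantity $m_n$ measures how large the pool grows at scale $n$. Trigger works well when it is small.

**Lemma 4.** *If $m_n\le n^{2/3}$, then $\lambda m_nW_n\le112\,n^{1/3}v(T_n)$.*

Appendix A gives the proof.

**Theorem 1.** *For all $\mathcal D$ and $\mathcal E$, Algorithm 1 has competitive ratio at least $C^{-1/3}/32000$.*

*Proof.* We bound the terms of the sum in Lemma 3. Lemma 4 handles those with $m_n\le n^{2/3}$.

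Suppose that $m_n>n^{2/3}$. Let $b=b(n)$ be the least element of $\mathcal S$ that is at least $\min\{C,n/\lambda\}$. Then $n\le b\le2n/\lambda$ and $m(b)\ge m_n$. On $X_n$ we have $m_np\le1$, so

$$\lambda m_nW_n\le\frac{2n^{1/3}}{b}m_n^2W_n\le\frac{2b^{1/3}}b\int_{X_n}\min\{m(b),m(b)^2p\}\,dx.$$

The sets $X_n$ are disjoint. By Lemma 2, the terms that share a value of $b$ therefore sum to at most $800\,b^{1/3}v(B_b)$. Hence

$$opt\le3200\sum_{n\in\mathcal S}n^{1/3}\big(v(B_n)+v(T_n)\big),$$

and (3) completes the proof. □

**Remark:** On every instance, some candidate does at least as well as the mixture. Any selector whose reward is within $o(T)$ of the best candidate, run alone, inherits the guarantee.

We next evaluate Batch algorithms on their own.

**Theorem 2.** *For all $\mathcal D$ and $\mathcal E$:*

*(i) A fair coin between $B_1$ and $B_C$ has competitive ratio at least $C^{-1/2}/800$.*

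*(ii) Let $\kappa=\lambda\,\mathbb E[d^2]/(\mathbb Ed)^2$ and $b=\lceil\mathbb E[d^2]/\mathbb Ed\rceil$. Then $B_b$ has competitive ratio at least $1/(2900\kappa)$.*

*Proof.* (i) Put $y=m(1/(\lambda p))$, so that $y\le\min\{m(C),1/p\}$. Lemma 2 gives

$$400\big(v(B_1)+v(B_C)\big)\ge\int\Big(\lambda^2+\frac{y^2}C\Big)p\,dx\ge\frac{2}{\sqrt C}\int\lambda yp\,dx.$$

By Lemma 3, the right side is at least $opt/\sqrt C$.

(ii) Put $\mu=\mathbb Ed$ and $I=\int\min\{1,\mu p\}\,dx$. Lemma 3 gives $opt\le2\lambda I$. Since $\min\{d,b\}\ge d-d^2/(4b)$, we have $m(b)\ge3\mu/4$. Also $b\le2\kappa\mu/\lambda$. Lemma 2 now gives $v(B_b)\ge9\lambda I/(12800\kappa)$. □

**Remark:** The parameter $\kappa$ is one plus the squared coefficient of variation of the nonzero durations. A large stationary loss thus requires highly variable patience.

## IV. Applying the Framework to Changing Distributions

We now fix an arbitrary sequence of durations. Let $\nu(x)$ be the maximum size of a matching whose weights all exceed $x$. Then $OPT\le\int\nu(x)\,dx$ almost surely.

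**Lemma 5.** *Run any online policy, and let $J$ be the number of pairs it matches. For every $x$,*

$$\mathbb E\,\nu(x)\le2\,\mathbb E\Big[J\min\{1,Cp\}+\sum_t\min\{1,N_tp\}\Big].$$

*Proof.* Take an edge of a matching that attains $\nu(x)$, and let $t$ be its larger index. Either the edge is new at $t$, or the policy matched its earlier endpoint before $t$.

There are at most two edges of the first kind at step $t$. There are none unless some new weight exceeds $x$, which has conditional probability at most $\min\{1,N_tp\}$.

An edge of the second kind joins a vertex matched at some step $t'$ to a vertex with index in $(t',t'+C]$. These weights are independent of the history up to $t'$. So each of the $2J$ matched vertices has such an edge with conditional probability at most $\min\{1,Cp\}$. □

For comparison, let Pick$(n)$ match the heaviest new edge if its weight is at least $a_n/2$, and match nothing else. It is not a timing policy.

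**Theorem 3.** *For all durations, all $\mathcal E$ and all $T$:*

*(i) $\mathbb E[OPT]\le480\sqrt C\;V(\text{Algorithm 1})$.*

*(ii) $\mathbb E[OPT]\le6C\,V(B_1)$.*

*(iii) Pick$(n)$ with $n$ uniform in $\mathcal S$ earns at least $\mathbb E[OPT]/(32(1+\log_2C))$.*

*Proof.* On $X_n$, (2) and $N_t\le2C$ give $\min\{1,N_tp\}\le2np\min\{1,N_t/n\}$. Apply Lemma 5 to $T_n$ and integrate:

$$\int_{X_n}\mathbb E\,\nu(x)\,dx\le4nW_n\,\mathbb E[J+U]. \tag{4}$$

(i) We claim that $J\le2\sqrt n\,U$. Consider a clearing that matches $j$ pairs. By Property 1, each of the $j^2$ edges among the matched vertices was new at some step after the previous clearing. At most $2j$ of them were new at any one step. These steps, including the clearing, therefore contribute at least

$$1+\frac{j^2}{\max\{n,2j\}}\ge\frac{j}{2\sqrt n}$$

to $U$. Summing over clearings proves the claim.

By Lemma 1, the right side of (4) is at most $48\sqrt n\,V(T_n)$. Sum over $n$, use $\sqrt n\le C^{1/6}n^{1/3}$, and apply (3).

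(ii) Greedy matches a pair whenever $N_t>0$, so Lemma 5 gives $\mathbb E\,\nu(x)\le6Cp\,\mathbb EJ$. Thus $\mathbb E[OPT]\le6Ca_1\mathbb EJ$. By Property 1, $V(B_1)\ge a_1\mathbb EJ$.

(iii) Let $c_t$ indicate that Pick$(n)$ matches an edge at step $t$. The proofs of Lemma 1 and (4) apply unchanged, and now $J\le U$. Hence $\mathbb E[OPT]\le32\sum_nV(\text{Pick}(n))$. □

## V. Worst-Case Evaluation

**Setup:** All instances have weights $w=\beta+\eta/C$, where $\beta$ is Bernoulli with mean $1/C$ and $\eta$ is independent and uniform on $[0,1]$. A pair is *heavy* if $\beta=1$. The $\eta$ terms contribute at most $T/C$ to any matching, and they make the outcome of each clearing almost surely unique.

For $0<q\le1/2$, define $\mathcal D_q$ on $\{1,\dots,C\}$ by

$$\Pr(d\ge k)=q(1-1/C)^{k-2},\qquad2\le k\le C.$$

A vertex is *patient* if $d\ge2$. Let $Z_t=|L_t|-|R_t|$, and let $c_t$ indicate a clearing. The next lemma shows that a timing policy cannot maintain a large one-sided stock.

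**Lemma 6.** *Under $\mathcal D_q$ with $T\ge C$, every timing policy satisfies*

$$\sum_t\mathbb E|Z_t|\le20T\sqrt{qC}.$$

*Every blind policy also satisfies $\sum_t\mathbb E[c_t|Z_t|]\le266T$.*

Appendix B gives the proof.

**Theorem 4.** *(i) Under $\mathcal D_q$ with $q=C^{-1/3}$, every timing policy has competitive ratio $O(C^{-1/3})$.*

*(ii) Under $\mathcal D_q$ with $q=C^{-1/2}$, every blind policy has competitive ratio $O(C^{-1/2})$.*

*Proof.* Consider the pairs $(\ell_u,r_t)$ with $u\le T-C$ and $u<t<u+C$. Each is an edge with probability at least $q/e$. Independently, with probability at least $e^{-2}/C$, it is heavy and shares no endpoint with another heavy pair of this family. The pairs with both properties form a matching, so

$$\mathbb E[OPT]\ge(T-C)(1-1/C)\,qe^{-3}\ge(T-C)\,q/23. \tag{5}$$

An edge matched at step $t$ is either new at $t$ or joins two patient vertices. The expected number of heavy edges between patient vertices is at most $2CT\cdot q^2/C$. Let $H$ count the heavy edges that are matched while new. Then

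$$V(A)\le T/C+2q^2T+\mathbb EH. \tag{6}$$

Note also that $N_t\le2j_t+|Z_t|$.

(i) Put $k=C^{1/3}$. The pool is determined before the new weights are seen. By Lemma 6, steps with $j_t\le k+1$ therefore contribute at most $(2k+2+20\sqrt{qC})\,T/C$ to $\mathbb EH$.

A clearing with $j_t>k+1$ uses up more than $k$ patient left vertices. The expected number of these clearings is at most $qT/k$, and each matches at most two new edges. Substituting in (6) gives $V(A)\le28\,TC^{-2/3}$. Compare this with (5).

(ii) By Property 1, Lemma 6 and $\sum_tc_tj_t\le T$,

$$\mathbb EH\le\frac1C\sum_t\mathbb E\big[c_t(2j_t+|Z_t|)\big]\le\frac{268\,T}C.$$

So $V(A)\le271\,T/C$, and (5) again gives the claim. □

**Theorem 5.** *There is a duration sequence on which every timing policy has competitive ratio $O(C^{-1/2})$. There is another on which every blind policy has competitive ratio $O(1/C)$.*

*Proof.* Both sequences have period $C$, and no vertex outlives its period. We describe one period.

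For the first sequence, let $k=\lfloor\sqrt C\rfloor$. Both vertices with index $u$ have duration $C-u+1$ if $u\le k$, and duration $1$ otherwise. The pool is always balanced, so every clearing empties it.

In expectation, at most one heavy edge has both indices at most $k$, and at most one has both indices above $k$. Other edges can be matched only at the first clearing after step $k$, which matches at most two of them. With the $\eta$ terms, the expected reward is at most $5$.

On the other hand, all $kC$ pairs $(\ell_u,r_t)$ with $u\le k$ are edges. Counting isolated heavy pairs as in (5) gives an expected optimum of at least $k/e^2$.

For the second sequence, $\ell_1$ has duration $C$, the other left vertices have duration $0$, and all right vertices have duration $1$. Only the first clearing earns anything. By Property 1, a blind policy earns at most $a_1\le2/C$ in expectation. The expected optimum is at least $1-1/e$. □

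**Corollary 1.** *The bounds in Table I hold. Moreover, over stationary instances with $\kappa\le K$ and unrestricted $C$, the best worst-case ratio of a timing policy that knows $\mathcal D$ is $\Theta(1/K)$.*

*Proof.* The table follows from Theorems 1–5. Under $\mathcal D_q$ we have $\mathbb Ed\ge qC/e$, so $\kappa\le C/\mathbb Ed\le e/q$. The second claim follows from Theorem 2(ii), and from Theorem 4(i) with $C=\Theta(K^3)$. □

**Remark:** A selector over timing policies is itself a timing policy. So no training, restarting rule or additional timing candidate lifts Ostasos above the second row of Table I. If $M_t$ is removed from the DQN state, the whole system is blind and the first row applies.

## VI. Related Work

**Batching and match timing:** The closest works are [1] and [2]. The first supplies our model and action space. The second introduces the adaptive batch framework. Its guarantee of order $1/C$ does not use random weights, whereas our guarantees do. Ashlagi et al. [3] prove that batching is $0.279$-competitive for a common duration and random arrival order. Aouad and Sarıtaç [4] show that batching can be arbitrarily bad in a Markovian model with agent types. Our impossibility results need no types, cover all adaptive timing rules, and give the exact order of the loss. Liu, Zhang and Zhang [5] give a $2$-competitive timing rule for a cost model without abandonment. Wang and Pang [6] prove that threshold clearing is optimal for a single buffer with abandonment. Their benchmarks also choose only times, while ours is the unrestricted offline matching.

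**Matching with abandonment:** Blanchet et al. [7] study population and utility thresholds for i.i.d. match values and exponential patience in large markets. Pick is a utility threshold of this kind. Aveklouris et al. [8] treat general patience in a high-volume limit, and Arnosti et al. [9] give guarantees for static priority policies. These policies choose which matches to make.

**Prophet inequalities:** The threshold of half the expected maximum and its analysis come from this literature [10], [11]. Unknown horizons are studied in [12], [13], where general horizon distributions rule out constant ratios. Guessing a scale at random, as in Theorem 3(iii), is a standard device. We include that bound to separate timing policies from general ones.

## VII. Conclusion

We determined the worst-case cost of choosing only when to match. It is of order $C^{1/3}$ for stationary durations and $C^{1/2}$ for arbitrary ones, and it rises to $C^{1/2}$ and $C$ for blind policies. A small fixed candidate set is already optimal in order, so a better worst-case order requires an action that matches only part of the pool. We have not optimized the constants, and we make no claim about the size of the loss on real traces.

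## Appendix

### A. Proof of Lemma 4

Let $s=\lceil n^{2/3}/\lambda\rceil$, so that $n^{2/3}\le\lambda s\le2n^{2/3}$. Divide time into blocks of $2s$ steps, and number the steps of a block from $1$. Let $F$ count the pairs $(i,k)$ with $1\le i\le s$ and $0\le k<s$ such that $\ell_i$ has duration above $k$ and $r_{i+k}$ has positive duration. Put $\xi=F/n$.

If $T_n$ clears during the block, the block contributes at least $1$ to $U$. Otherwise, each counted pair is a new edge at step $i+k$. In both cases the block contributes at least $\min\{1,\xi\}$.

We have $\mathbb EF=\lambda s\,m(s)$. Two indicators in $F$ are independent unless they share a vertex. Given that one equals $1$, the expected number of other counted pairs is at most $\lambda s$ at its left vertex and at most $m(s)\le\lambda s$ at its right vertex. Hence

$$\mathbb E[F^2]\le(\mathbb EF)^2+(1+2\lambda s)\,\mathbb EF\le(\mathbb EF)^2+5n\,\mathbb EF.$$

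By the Cauchy–Schwarz inequality,

$$\mathbb E\min\{1,\xi\}\ge\mathbb E\frac{\xi}{1+\xi}\ge\frac{(\mathbb E\xi)^2}{\mathbb E[\xi(1+\xi)]}\ge\frac{\mathbb E\xi}{6+\mathbb E\xi}.$$

Concavity gives $m(s)\ge n^{-1/3}m_n$, so $\mathbb E\xi\ge m_nn^{-2/3}$. This lower bound is at most $1$ by assumption, so $\mathbb E\min\{1,\xi\}\ge m_nn^{-2/3}/7$. Lemma 1 now yields

$$v(T_n)\ge\frac{nW_n}4\cdot\frac1{2s}\cdot\frac{m_n}{7n^{2/3}}\ge\frac{\lambda m_nW_n}{112\,n^{1/3}}.\qquad\square$$

### B. Proof of Lemma 6

Put $h=1/C$. A vertex with index $u$ has *age* $t-u+1$ at step $t$. Given the history through the action at step $t$, the unmatched vertices survive to step $t+1$ independently. The survival probability is $q$ at age $1$, is $1-h$ at ages $2,\dots,C-1$, and is $0$ at age $C$.

Let $O_t$ be the number of pool vertices of age at least $2$. Any signed count of survivors has conditional variance at most $\gamma_t=2q+hO_t$. Since $\mathbb EO_t\le2qC$, we have $\mathbb E\gamma_t\le4q$.

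**Step 1: The imbalance without matching.** Let $Z^0_t$ be the number of present left vertices minus the number of present right vertices, whether matched or not. For every interval $I$ of at most $C$ steps, we claim that

$$\mathbb E\max_{t\in I}(Z_t^0)^2\le64qC. \tag{7}$$

Fewer than $2C$ indices can be present during $I$. Index $u$ contributes only if $\ell_u$ and $r_u$ have different durations. The number $D$ of such indices satisfies $\mathbb ED\le4qC$.

Condition on the unordered pair of durations at every index. Each of the $D$ indices then contributes an independent uniform sign $\varepsilon_u$ during a fixed interval $[s_u,s'_u)$. For $t\in I$,

$$Z_t^0=\sum_{s_u\le t}\varepsilon_u-\sum_{s'_u\le t}\varepsilon_u.$$

Each term is a partial sum of the signs in a fixed order. By Doob's inequality, its maximal square has expectation at most $4D$. The maximal square of the difference has expectation at most $16D$, which proves (7).

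**Step 2: A potential.** Let $\sigma(t)$ be the last clearing step before $t$, or $0$ if there is none. Call $t$ *early* if $t-\sigma(t)<C$, and *late* otherwise. At a late step, every present vertex arrived after $\sigma(t)$, so $Z_t=Z_t^0$.

Let $G_t=(Z_t^0)^2$ if $t$ is a late clearing step, and $G_t=0$ otherwise. Late clearings are at least $C$ steps apart, so (7) gives

$$\sum_t\mathbb EG_t\le\lceil T/C\rceil\,64qC\le128qT. \tag{8}$$

Let $Q_t$ be $|L_t|$ minus the number of vertices of $R_t$ that arrived after $\sigma(t)$. Then $Z_t\le Q_t$. Define $\Phi_t=(Q_t^+)^2$ at early steps and $\Phi_t=0$ at late steps. We have $\Phi_1=0$, and we run the arrivals for one extra step to define $\Phi_{T+1}$.

We claim that

$$\mathbb E[\Phi_{t+1}\mid\text{history}]\le(1-h)\Phi_t+\gamma_t+G_t. \tag{9}$$

We use the inequality $\mathbb E(Y^+)^2\le((\mathbb EY)^+)^2+\operatorname{Var}Y$, valid for every square-integrable $Y$. The two arrivals at step $t+1$ cancel in $Q_{t+1}$. There are three cases.

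- *The policy waits and $t$ is late.* Then $t+1$ is late and $\Phi_{t+1}=0$.
- *The policy waits and $t$ is early.* No right vertex counted in $Q_t$ has age $C$. The expected contributions of $\ell_t$ and $r_t$ cancel. Every other counted right vertex survives with probability $1-h$, and every other left vertex with probability at most $1-h$. So $Q_{t+1}$ has conditional mean at most $(1-h)Q_t$.
- *The policy clears.* Then $Q_{t+1}$ counts the survivors among the $Z_t^+$ unmatched left vertices. Its conditional mean is at most $(1-h)Z_t^+$, and $(Z_t^+)^2\le\Phi_t+G_t$.

This proves (9). Taking expectations, summing and using (8) gives $\sum_t\mathbb E\Phi_t\le132\,qCT$.

At every step, $(Z_t^+)^2\le\Phi_t+(Z_t^0)^2$. By (7), $\sum_t\mathbb E(Z_t^+)^2\le196\,qCT$. The same argument with the sides exchanged bounds the negative part, so $\sum_t\mathbb EZ_t^2\le392\,qCT$. The Cauchy–Schwarz inequality gives the first claim.

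**Step 3: Blind policies.** Condition on the information of a blind policy that decides to clear at step $t$. Put $z=Z_t^+$ and $j=j_t\ge1$. We always have $\Phi_{t+1}\le z^2$.

Suppose that $z>0$. By Property 1 and symmetry, the unmatched left vertices form a uniform $z$-subset of the $z+j$ vertices in $L_t$. So with probability at least $z/(2(z+j))$, the vertex $\ell_t$ stays unmatched and then departs. In that event $\Phi_{t+1}\le(z-1)^2\le z^2-z$. The conditional expectation of $\Phi_{t+1}$ is therefore at most

$$z^2-\frac{z^2}{2(z+j)}\le\Phi_t+G_t-\frac{z-j}2.$$

This bound also holds when $z=0$.

Use this bound at clearing steps and (9) at waiting steps. Summing gives

$$\sum_t\mathbb E\big[c_t(Z_t^+-j_t)\big]\le264\,qT\le132\,T.$$

Since $\sum_tc_tj_t\le T$, we obtain $\sum_t\mathbb E[c_tZ_t^+]\le133\,T$. Exchanging the sides and adding proves the second claim. □
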